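# Projection-Free Bandit Convex Optimization with Square-Root Regret in Linear Time per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** For bandit convex optimization over strongly convex sets, Zhang et al. proved an $O(T^{3/4})$ high-probability regret bound using one linear optimization and $O(d)$ arithmetic operations per round. Recent second-order methods reach $\widetilde O(d^{3/2}\sqrt T)$ regret, but the fastest of them needs $O(d^2)$ operations and two gauge evaluations in every round. We show that this extra cost is unnecessary for oblivious Lipschitz losses. Our algorithm has regret $\widetilde O(d\sqrt{(d+\ln(1/\gamma))T})$ with probability $1-\gamma$. It uses at most one linear optimization and $O(d)$ operations in every round, and the set need not be strongly convex. If the gauge of the set can be evaluated directly, $O(1)$ amortized operations per round and three gauge evaluations per $d^2$ rounds suffice. Over strongly convex sets, our guarantee matches a known lower bound up to logarithmic factors at every horizon when $\gamma\le e^{-d}$.

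**Keywords:** Projection-Free · Bandit Convex Optimization · Linear Time

## 1 Introduction

In bandit convex optimization (BCO), a learner picks decisions $x_1,\dots,x_T$ from a convex set $\mathcal K\subseteq\mathbb R^d$. After round $t$, it sees only the value $f_t(x_t)$ of a convex loss. Its performance is measured by

$$\mathrm{Regret}(T)=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^T f_t(x).$$

Projection-free algorithms keep each round cheap by accessing $\mathcal K$ through linear optimization (LO). For strongly convex sets, the BFW-LS algorithm of Zhang et al. [23] uses one LO and $O(d)$ operations per round. After tuning, its regret is $O(\sqrt d\,(1+\ln(1/\gamma))^{1/4}T^{3/4})$ with probability $1-\gamma$.

Smaller regret is now available at a higher cost. Bakhtiari et al. [4] attain $\widetilde O(d^{3/2}\sqrt T)$ in polynomial time. He and Zhang [13] attain it with $O(d^2)$ operations and two gauge evaluations per round. With LO access alone, a cutting-plane evaluation of the gauge takes $\widetilde O(d)$ calls and $\widetilde O(d^3)$ operations. Holding each decision for about $d^2$ rounds would restore the cost of BFW-LS, but would raise the regret bound to $\widetilde O(d^{5/2}\sqrt T)$.

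We obtain the smaller regret and the smaller cost together. Our algorithm samples two nearby decisions for each block, and tosses a coin between them in every round. This estimates a difference of two values of the block's average loss, with noise of order $b^{-1/2}$ for block length $b$. Second-order methods explore at a scale of about $1/d$ in each direction, so the difference itself is of order $1/d$. One pair of decisions therefore remains informative for about $d^2$ rounds, and one update per $d^2$ rounds is enough.

**Table 1.** Comparison at fixed confidence. Logarithmic factors in the regret are omitted.

| Method | Regret | Operations per round | Access to $\mathcal K$ |
|---|---|---|---|
| BFW-LS [23] | $\sqrt d\,T^{3/4}$ | $O(d)$ | 1 LO per round |
| He and Zhang [13], gauge computed by LO | $d^{3/2}\sqrt T$ | $\widetilde O(d^3)$ | $\widetilde O(d)$ LO per round |
| **Theorem 2** | $d^{3/2}\sqrt T$ | $O(d)$ | at most 1 LO per round, $T/d$ in total |
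| He and Zhang [13] | $d^{3/2}\sqrt T$ | $O(d^2)$ | 2 gauges per round |
| **Theorem 1** | $d^{3/2}\sqrt T$ | $O(1)$ amortized | 3 gauges per $d^2$ rounds |

We work with oblivious Lipschitz losses, as in [23]. The results of [4,13] also cover adaptive adversaries and losses that are not Lipschitz.

## 2 Related Work

This section places our result among earlier algorithms and identifies the techniques we borrow.

### 2.1 Projection-Free OCO Algorithms

For online convex optimization (OCO) with full information, online Frank-Wolfe has regret $O(T^{3/4})$ [11]. With one LO per round, this exponent is optimal among dimension-free bounds for general sets [2,21]. Our bounds depend on $d$, so there is no conflict. Over strongly convex sets, Wan and Zhang [20] obtain $O(T^{2/3})$, and Mhammedi [16] obtains $\widetilde O(\sqrt T)$ with two calls per round.

### 2.2 Bandit Convex Optimization

Flaxman et al. [7] obtain $O(T^{3/4})$ regret with projections. With LO access, Chen et al. [6] obtain $O(T^{4/5})$, and Garber and Kretzu [10] obtain $O(T^{3/4})$ using blocks of length $\sqrt T$. Zhang et al. [23] dispense with blocks over strongly convex sets.

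Algorithms with $\sqrt T$ regret that restart after accumulating negative regret go back to [5,12]. Newton-type methods were developed in [8,14], and the rate $\widetilde O(d^{3/2}\sqrt T)$ for adversarial losses appears in [4,13,17].

Our work is closest to this last line, and uses three of its ideas:

- The radial extension of the losses comes from Fokkema et al. [8].
- The damped quadratic models of the Gaussian smoothing come from Bakhtiari et al. [4]. Our Lemma 5 is a version of their regret switching lemma.
- Unconstrained centers, rank-one updates and a restart test at the new center come from He and Zhang [13].

Randomizing exploration times within a block is classical [3]. So are two-point estimators [1] and their analysis by concentration of measure [19]. Our contribution is to combine these with a second-order method and prove that its updates can be made $d^2$ times rarer without changing the regret rate.

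## 3 Main Results

We state the setting, the algorithm and its guarantees. All proofs are in the appendix.

### 3.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathcal B$ for the unit ball, and $\|v\|_P^2=v^\top Pv$. Arithmetic, elementary functions and scalar random draws have unit cost. Playing a stored vector by reference also has unit cost. Copying it instead costs $O(d)$, which does not affect Theorem 2.

**Definition 1.** The set $\mathcal K$ is $\alpha_K$-strongly convex if, for all $x,y\in\mathcal K$ and $a\in[0,1]$, it contains the ball of radius $\frac{\alpha_K}{2}a(1-a)\|x-y\|^2$ around $ax+(1-a)y$.

The following assumptions are those of [23].

**Assumption 1.** The set $\mathcal K$ is compact and convex, and $r\mathcal B\subseteq\mathcal K\subseteq R\mathcal B$.

**Assumption 2.** Each $f_t$ is convex and $G$-Lipschitz on $\mathcal K$.

**Assumption 3.** Each $f_t$ satisfies $|f_t|\le M$ on $\mathcal K$, and the losses are fixed before play begins.

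Put $\kappa=R/r$ and $L=3\kappa(M+GR)$. These quantities are invariant under rescaling, so we take $R=1$ from now on. The notation $\widetilde O$ hides logarithmic factors in $d$, $T$ and $L/M$. Any of $G,M,r,\alpha_K$ that does not appear in a bound, directly or through $L$, is treated as a constant there.

The truncated gauge of $\mathcal K$ is $\pi(x)=\min\{p\ge1:x\in p\mathcal K\}$. It is convex and $\kappa$-Lipschitz. For $p\ge\pi(x)$, define

$$\Phi_f(x,p)=pf(x/p)+(M+G)(p-1),\qquad f^{\rm ext}(x)=\Phi_f(x,\pi(x)).$$

**Lemma 1.** *Let $f$ be convex and $G$-Lipschitz on $\mathcal K$, with $|f|\le M$. Then $f^{\rm ext}$ is convex and $L$-Lipschitz on $\mathbb R^d$, is at least $-M$, and equals $f$ on $\mathcal K$. For $p\ge\pi(x)$,*

$$f(x/p)\le\Phi_f(x,p),\qquad 0\le\Phi_f(x,p)-f^{\rm ext}(x)\le L(p-\pi(x)).$$

Fix $\gamma\in(0,1)$, and set

$$k=d+\ln(1/\gamma),\qquad \Lambda=128\ln(11T),\qquad \xi=\frac ML\sqrt{\frac kT}.$$

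**Definition 2.** A *gauge routine* always returns a number $\widehat\pi(x)\ge\pi(x)$. If $\|x\|\le11$, it also satisfies $\widehat\pi(x)\le\pi(x)+\xi$ with probability at least $1-e^{-\Lambda}$. Each call uses fresh randomness.

In particular, $x/\widehat\pi(x)$ is always feasible.

### 3.2 Our Proposed Algorithm

Choose an integer block length $b\ge4d\Lambda$, and let

$$n=\lfloor T/b\rfloor,\qquad \delta=\frac{20M}{L\sqrt b},\qquad \eta=\frac{c}{\Lambda\sqrt{kn}},\qquad \lambda=\frac1{30\sqrt\Lambda},\tag{1}$$

where $c\in(0,1/2]$ is a sufficiently small universal constant. If $n<k\Lambda$, the algorithm always plays the origin. We therefore assume $n\ge k\Lambda$ in its description and in Lemmas 2 and 3.

In block $i$, the algorithm holds a center $y_i$ and matrices $P_i,B_i$ with $B_iB_i^\top=P_i^{-1}$. It samples two points $w_i^\pm$ and scales them into $\mathcal K$ by factors $p_i^\pm$. Independent fair signs $e_t$ decide which of the two is played. At the end of the block, it forms

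$$\widetilde Y_i=\frac1{L\delta}\left(\frac{2\theta_i}{b}\sum_{t\in\text{block }i}e_t\,p_i^{e_t}f_t(x_t)+(M+G)(p_i^+-p_i^-)\right).\tag{2}$$

The switch $\theta_i\in\{0,1\}$ discards the observed losses when the center is far outside $\mathcal K$, where the scaling would amplify their noise.

Let $Y_i$ be the truncation of $\widetilde Y_i$ specified in Algorithm 1. Write $z_i=z_i^+$ and $q_i=P_iB_iz_i=B_i^{-\top}z_i$. The update is

$$\begin{aligned}
\widehat g_i&=\eta Y_iq_i, &\widehat H_i&=\eta\lambda Y_i(q_iq_i^\top-P_i),\\
P_{i+1}&=P_i+\widehat H_i, &B_{i+1}&=B_i\big(I+\eta\lambda Y_i(z_iz_i^\top-I)\big)^{-1/2},\\
y_{i+1}&=y_i-B_{i+1}B_{i+1}^\top\widehat g_i,\quad &\widehat W_i(x)&=\widehat W_{i-1}(x)+(x-y_i)^\top\widehat H_i(x-y_i).
\end{aligned}\tag{3}$$

**Algorithm 1. Bandit Newton with Paired Blocks (BN-PB)**

Initialize $y_1=0$, $P_1=B_1=I$ and $\widehat W_0(x)=\|x\|^2$. For $i=1,\dots,n$:

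1. Set $\theta_i=1$ if $\widehat\pi(y_i)\le4$, and $\theta_i=0$ otherwise.
2. Draw independent $z_i^\pm\sim\mathcal N(0,I)$. Set $w_i^\pm=y_i+\delta B_iz_i^\pm$ and $p_i^\pm=\widehat\pi(w_i^\pm)$.
3. In each of the next $b$ rounds, draw a fair sign $e_t$ and play $x_t=w_i^{e_t}/p_i^{e_t}$.
4. Set $Y_i=\widetilde Y_i$ if $|\widetilde Y_i|\le\sqrt\Lambda$ and $\max_\pm\|z_i^\pm\|^2\le d\Lambda$. Otherwise set $Y_i=0$.
5. Apply (3).
6. If $\widehat W_i(y_{i+1})\ge35$, reset $y,P,B,\widehat W$ to their initial values. This starts a new *epoch*.

Play the origin in the remaining $T-nb$ rounds.

Truncation gives $\|\eta\lambda Y_i(z_iz_i^\top-I)\|\le\eta d\Lambda\le c$. Thus (3) is well defined and preserves $BB^\top=P^{-1}$. The inverse square root in (3) is an explicit linear combination of $I$ and $z_iz_i^\top$. Storing the quadratic $\widehat W_i$ by its coefficients, a block costs $O(b+d^2)$ operations and three gauge calls.

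### 3.3 Theoretical Guarantees

The analysis must show that a whole block acts like one accurate two-point query. Let $\bar f_i$ be the average loss in block $i$, and define

$$F_i=\frac{(\theta_i\bar f_i)^{\rm ext}}L,\qquad \Delta_i=\frac{F_i(w_i^+)-F_i(w_i^-)}\delta .$$

Let $\mathbb E_i$ condition on everything before $z_i^\pm$ are drawn, including $\theta_i$. By Assumption 3, $F_i$ is then a fixed convex $1$-Lipschitz function. Call block $i$ *regular* if $\frac12I\preceq P_i\preceq2n^2I$ and $\|y_i\|\le6$.

**Lemma 2.** *In a regular block, there is a random variable $N_i$ with $\mathbb E_i[N_i\mid z_i^+,z_i^-]=0$ such that*

$$\big(\mathbb E_i(Y_i-\Delta_i-N_i)^2\big)^{1/2}\le2\sqrt{k/n}.$$

**Remark 1.** Thus $Y_i$ is a nearly unbiased difference quotient of magnitude at most $\sqrt\Lambda$. If a single decision were held throughout the block, the corresponding one-point statistic could have magnitude $M/(L\delta)=\Theta(\sqrt b)$.

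Next we bound the regret on the functions $F_i$. Define the critical block length

$$b_*=(75Md/L)^2\Lambda^3\le625\,d^2\Lambda^3.$$

**Lemma 3.** *With probability at least $1-\gamma/3$, all blocks are regular, and every $u\in\mathcal B$ satisfies*

$$\sum_{i=1}^n\big(\mathbb E_iF_i(w_i^+)-F_i(u)\big)\le\frac4\eta+3n\delta\sqrt d\;\mathbf 1\{b<b_*\}.$$

Transferring this bound to the original losses gives our first theorem.

**Theorem 1.** *Under Assumptions 1–3, let $b\ge4d\Lambda$. Algorithm 1 always plays in $\mathcal K$. It makes at most $3T/b$ gauge calls and $O(T+d^2T/b)$ other operations, besides storing the origin. With probability at least $1-\gamma$,*

$$\mathrm{Regret}(T)\le C\left(L\Lambda\sqrt{kbT}+MT\sqrt{d/b}\;\mathbf 1\{b<b_*\}\right),$$

*where $C$ is a universal constant.*

**Remark 2.** Taking $b=\lceil625d^2\Lambda^3\rceil$ gives regret $\widetilde O(Ld\sqrt{kT})$ with $O(1)$ amortized operations per round. Both the arithmetic and the number of gauge calls are smaller than in [13] by a factor of order at least $d^2$. For $\ell_p$ balls, including those in the experiments of [23], the gauge costs $O(d)$, so the entire amortized cost is $O(1)$.

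One can also remove $G$ and $\kappa$ from the leading term. Taking $b=\lceil\max\{b_*,4d\Lambda\}\rceil$ gives regret $\widetilde O((Md+L\sqrt d)\sqrt{kT})$ at amortized cost $O(\min\{d,L^2/M^2\})$.

It remains to implement the gauge routine by LO. This follows from standard tools.

**Lemma 4.** *Let $k\le T$. Under Assumption 1, there is a gauge routine using $\widetilde O(d)$ LO calls and $\widetilde O(d^3)$ operations in the worst case. If $\mathcal K$ is $\alpha_K$-strongly convex, there is also one using $\widetilde O((1+\alpha_K^{-1})\kappa^2/\xi)$ calls and $O(d)$ operations per call.*

Spreading this work over a block gives the main result.

**Theorem 2.** *Under Assumptions 1–3, each guarantee below is attained with probability at least $1-\gamma$ by running two copies of Algorithm 1 on alternating blocks. Every decision is feasible, $\mathcal K$ is accessed only by LO, and every round uses at most one LO and $O(d)$ other operations.*

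*(i) For any convex $\mathcal K$, with at most $T/d$ LO calls in total,*

$$\mathrm{Regret}(T)=\widetilde O\Big(Ld\sqrt{(d+\ln(1/\gamma))\,T}\Big).$$

*(ii) For strongly convex $\mathcal K$,*

$$\mathrm{Regret}(T)=\widetilde O\Big(\min\big\{(dk)^{1/4}T^{3/4},\ d\sqrt{kT}\big\}\Big).$$

**Remark 3.** Part (i) lowers the exponent in Theorem 2 of [23] from $3/4$ to $1/2$ at the same per-round cost, without strong convexity. Setting $\gamma=1/(2T)$ gives expected regret $\widetilde O(d^{3/2}\sqrt T)$. Part (ii) is never worse than [23] up to logarithmic factors, since $dk\le d^2(1+\ln(1/\gamma))$. At fixed confidence, the gain in regret begins when $T$ exceeds $d^4$ by logarithmic factors.

**Remark 4.** Let $s=\ln(1/\gamma)\ge\ln2$. He and Zhang [13, Theorem 3(b)] show that, on every convex body, any learner can be made to suffer regret

$$\Omega\big(\min\{T,\ (ds)^{1/4}T^{3/4},\ d\sqrt{sT}\}\big)$$

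with probability greater than $\gamma$. This holds for oblivious, bounded, Lipschitz losses with exact feedback. Hence, for $s\ge d$, part (ii) together with the trivial bound $2MT$ is minimax optimal in $d$, $s$ and $T$ up to logarithmic factors. At fixed confidence we match the best known upper bound, but do not claim that the power of $d$ is optimal. See [18] for lower bounds in that regime.

## 4 Conclusion

For oblivious Lipschitz losses, the regret of the best known second-order BCO methods is attainable at the per-round cost of bandit Frank-Wolfe. Compared with BFW-LS, our method needs $O(d^2)$ memory in addition to that of the gauge routine. It also uses blocks, although for the $\sqrt T$ bound their length grows only polylogarithmically with $T$. We have neither optimized the constants nor run experiments. We leave open whether the same guarantee is possible with $O(d)$ memory or against an adaptive adversary.

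## References

1. Agarwal, A., Dekel, O., Xiao, L.: Optimal algorithms for online convex optimization with multi-point bandit feedback. COLT (2010)
2. Aggarwal, V.: Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254 (2026)
3. Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. J. Comput. Syst. Sci. 74(1) (2008)
4. Bakhtiari, A., Jamieson, K., Lattimore, T., Ratliff, L.: Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531 (2026)
5. Bubeck, S., Lee, Y.T., Eldan, R.: Kernel-based methods for bandit convex optimization. STOC (2017)
6. Chen, L., Zhang, M., Karbasi, A.: Projection-free bandit convex optimization. AISTATS (2019)
7. Flaxman, A.D., Kalai, A.T., McMahan, H.B.: Online convex optimization in the bandit setting: gradient descent without a gradient. SODA (2005)
8. Fokkema, H., van der Hoeven, D., Lattimore, T., Mayo, J.J.: Online Newton method for bandit convex optimisation. COLT (2024)
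9. Garber, D., Hazan, E.: Faster rates for the Frank-Wolfe method over strongly-convex sets. ICML (2015)
10. Garber, D., Kretzu, B.: Improved regret bounds for projection-free bandit convex optimization. AISTATS (2020)
11. Hazan, E., Kale, S.: Projection-free online learning. ICML (2012)
12. Hazan, E., Li, Y.: An optimal algorithm for bandit convex optimization. arXiv:1603.04350 (2016)
13. He, L., Zhang, L.: Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942 (2026)
14. Lattimore, T., György, A.: A second-order method for stochastic bandit convex optimisation. COLT (2023)
15. Lee, Y.T., Sidford, A., Wong, S.C.: A faster cutting plane method and its implications for combinatorial and convex optimization. FOCS (2015)
16. Mhammedi, Z.: Exploiting the curvature of feasible sets for faster projection-free online learning. arXiv:2205.11470 (2022)
17. mt0-svg: Optimal regret for adversarial bandit convex optimisation in polynomial time. Zenodo (2026), as reported in [13]
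18. Rajaraman, N., Han, Y.: The price of hidden curvature: improved lower bounds for bandit convex optimization. Preprint (2026)
19. Shamir, O.: An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. J. Mach. Learn. Res. 18 (2017)
20. Wan, Y., Zhang, L.: Projection-free online learning over strongly convex sets. AAAI (2021)
21. Weibel, J., Gaillard, P., Koolen, W., Taylor, A.: An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845 (2026)
22. Weinberger, M.J., Ordentlich, E.: On delayed prediction of individual sequences. IEEE Trans. Inf. Theory 48(7) (2002)
23. Zhang, C., Wang, Y., Tian, P., Cheng, X., Wan, Y., Song, M.: Projection-free bandit convex optimization over strongly convex sets. PAKDD, pp. 118–129 (2024)

## Appendix

### A Proof of Lemma 1

The perspective of a convex function is jointly convex, so $\Phi_f$ is convex on $\{(x,p):p\ge\pi(x)\}$. For $p'\ge p\ge\pi(x)$, we have $\|x\|\le p'$, and hence

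$$|p'f(x/p')-pf(x/p)|\le(p'-p)M+pG\|x\|\Big(\frac1p-\frac1{p'}\Big)\le(p'-p)(M+G).$$

It follows that

$$0\le\Phi_f(x,p')-\Phi_f(x,p)\le2(M+G)(p'-p).$$

This proves the last claim. It also shows that $f^{\rm ext}(x)=\min_{p\ge\pi(x)}\Phi_f(x,p)$, which is convex.

For two points $x,x'$, take $p=\max\{\pi(x),\pi(x')\}$. Then

$$f^{\rm ext}(x')\le\Phi_f(x',p)\le\Phi_f(x,p)+G\|x-x'\|\le f^{\rm ext}(x)+\big(2\kappa(M+G)+G\big)\|x-x'\|,$$

which gives the Lipschitz bound. Finally,

$$\Phi_f(x,p)-f(x/p)=(p-1)\big(f(x/p)+M+G\big)\ge0,$$

and $\pi=1$ on $\mathcal K$. These give the remaining claims. ∎

### B Proof of Lemma 2

We drop the index $i$ and work under $\mathbb E_i$. Let $\mathcal A$ be the event that $\|z^\pm\|^2\le d\Lambda$ and $p^\pm\le\pi(w^\pm)+\xi$ for both signs.

Regularity gives $\|B\|\le\sqrt2$. If $\|z^\pm\|^2\le d\Lambda$, then $b\ge4d\Lambda$ and $L\ge3\kappa M$ imply

$$\kappa\|w^\pm-y\|\le\kappa\delta\sqrt{2d\Lambda}\le5.$$

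In particular $\|w^\pm\|\le11$, so the accuracy guarantee of the gauge routine applies. Also,

$$\Pr(\|z^\pm\|^2>d\Lambda)\le(\sqrt2e^{-\Lambda/4})^d\le e^{-\Lambda/8}.$$

Therefore

$$\Pr(\mathcal A^c)\le2e^{-\Lambda/8}+2e^{-\Lambda}\le2e^{-\Lambda/32}\le1/T.\tag{4}$$

Put $a_t^\pm=p^\pm f_t(w^\pm/p^\pm)$, and note that

$$2e_ta_t^{e_t}=(a_t^+-a_t^-)+e_t(a_t^++a_t^-).$$

Define

$$N=\mathbf 1_{\mathcal A}\,\frac{\theta}{L\delta b}\sum_te_t(a_t^++a_t^-).$$

On $\mathcal A$, Lemma 1 and (2) give

$$|\widetilde Y-\Delta-N|\le\xi/\delta\le\sqrt{k/n}\le1.\tag{5}$$

If $\theta=1$ and $\mathcal A$ holds, then $p^\pm\le4+5+\xi\le10$. Given $z^\pm$ and $p^\pm$, the variable $N$ is therefore a Rademacher sum whose squared coefficients add up to at most $(20M)^2/(L^2\delta^2b)=1$. So it has conditional mean zero, $\Pr(|N|>a)\le2e^{-a^2/2}$, and $\|N\|_{L^4}\le2$.

The variable $\Delta$ is a centered $2$-Lipschitz function of the standard Gaussian vector $(z^+,z^-)$. Gaussian concentration gives $\Pr(|\Delta|>a)\le2e^{-a^2/8}$, and integrating gives $\|\Delta\|_{L^4}\le4$.

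Outside an event $\mathcal C$ of probability at most $6e^{-\Lambda/32}$, the event $\mathcal A$ holds, $|\Delta|\le\sqrt\Lambda/2$, and $|N|\le\sqrt\Lambda/4$. There, (5) implies $Y=\widetilde Y$. On $\mathcal C$, we use $|Y|\le\sqrt\Lambda$ and Hölder's inequality:

$$\|(Y-\Delta-N)\mathbf 1_{\mathcal C}\|_{L^2}\le(\sqrt\Lambda+6)(6e^{-\Lambda/32})^{1/4}\le\frac{\sqrt\Lambda}T\le\frac1{\sqrt n}.$$

Combining this with (5) proves the lemma. ∎

### C Proof of Lemma 3

#### C.1 The Ideal Updates

Write $\rho_i(u)=\mathbb E_iF_i(w_i^+)-F_i(u)$. Let $g_i$ and $H_i$ be the conditional expectations of $\widehat g_i$ and $\widehat H_i$ when $Y_i$ is replaced by $\Delta_i$. The term $F_i(w_i^-)$ contributes nothing, because it is independent of $z_i$.

Let $\nabla_i=\nabla F_i(w_i^+)$, which exists almost surely and has norm at most one. Gaussian integration by parts gives

$$g_i=\eta\,\mathbb E_i\nabla_i,\qquad H_i=\eta\lambda\,\mathbb E_i[\nabla_iz_i^\top]B_i^{-1}=\eta\lambda B_i^{-\top}S_iB_i^{-1},\tag{6}$$

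where $S_i=B_i^\top\mathbb E_i[\nabla_iz_i^\top]$. The matrix $S_i$ is the Hessian at zero of the convex function $v\mapsto\mathbb E_iF_i(y_i+\delta B_i(v+z_i))/\delta$. Thus $S_i$ and $H_i$ are positive semidefinite.

We have $\|\mathbb E_i[\nabla_iz_i^\top]\|\le1$. Together with (1) and the truncation rule, this gives the following bounds in a regular block:

$$\begin{gathered}
\|\widehat g_i\|_{P_i^{-1}},\ \|g_i\|_{P_i^{-1}}\le c/\sqrt n,\qquad \|B_i^\top\widehat H_iB_i\|,\ \|B_i^\top H_iB_i\|\le c,\\
\|H_i\|\le\eta\lambda\|P_i\|^{1/2},\qquad \operatorname{tr}S_i\le\sqrt{2d}.
\end{gathered}\tag{7}$$

**Lemma 5.** *Suppose block $i$ is regular, $\|u\|\le1$ and $\|x-y_i\|_{P_i}\le30$. Then*

$$\eta\rho_i(u)\le\langle g_i+H_i(x-y_i),\,y_i-u\rangle+2\eta\delta\operatorname{tr}S_i+7\eta e^{-\Lambda/2}.$$

*Proof.* Drop $i$, write $w=w^+$, and let $a=\lambda B^{-1}(x-y)$, so that $\|a\|\le\Lambda^{-1/2}$. Let $\chi$ be $1+\langle a,z\rangle$ clipped to $[0,2]$. By symmetry $\mathbb E\chi=1$, and

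$$\mathbb E|1+\langle a,z\rangle-\chi|\le\int_1^\infty2e^{-\Lambda t^2/2}\,dt\le e^{-\Lambda/2}.$$

By convexity, $E:=F(y)-F(w)+\langle\nabla,w-y\rangle$ is nonnegative, and

$$F(u)\ge F(y)-E+\langle\nabla,u-y\rangle.$$

Multiplying by $\chi$ and taking expectations gives

$$F(u)\ge F(y)-2\mathbb EE+\langle\mathbb E[\chi\nabla],u-y\rangle.$$

Now $\mathbb EE=F(y)-\mathbb EF(w)+\delta\operatorname{tr}S$, and $\mathbb EF(w)\ge F(y)$. Hence

$$F(y)-2\mathbb EE\ge\mathbb EF(w)-2\delta\operatorname{tr}S.$$

Finally, (6) gives $\eta\mathbb E[(1+\langle a,z\rangle)\nabla]=g+H(x-y)$. Since $\|u-y\|\le7$, replacing $\chi$ by $1+\langle a,z\rangle$ costs at most $7e^{-\Lambda/2}$. Multiplying by $\eta$ finishes the proof. ∎

Lemma 5 holds for all admissible $x$ and $u$ at once, so we may choose them in hindsight.

#### C.2 Uniform Control of the Estimation Errors

When discussing one epoch, we number its blocks from $1$. The quantities $y_{m+1}$, $P_{m+1}$ and $\widehat W_m$ denote the values before any reset. For $\mathbf v=(v,\tau)\in\mathbb R^{d+1}$, put

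$$v_i=v-\tau y_i,\qquad \nu_m(\mathbf v)=|\tau|+\max_{i\le m}\|v_i\|_{P_i}.$$

**Lemma 6.** *Let $\varepsilon=10^{-3}$, and let $c$ be small enough. With probability at least $1-\gamma/3$, the following holds for every epoch, every $m$ such that its first $m$ blocks are regular, and all $\mathbf v,\mathbf v'\in\mathbb R^{d+1}$:*

$$\Big|\sum_{i\le m}\langle\widehat g_i-g_i,v_i\rangle\Big|\le\varepsilon\nu_m(\mathbf v),\qquad \Big|\sum_{i\le m}v_i^\top(\widehat H_i-H_i)v_i'\Big|\le\varepsilon\nu_m(\mathbf v)\nu_m(\mathbf v').$$

*Proof.* Take a $1/(9n^2)$-net of the unit ball of $\mathbb R^{d+1}$ with at most $(27n^2)^{d+1}$ points. Fix two net points and a deterministic interval of blocks. In each of the two sums, keep only the regular blocks with $\|v_i\|_{P_i},\|v_i'\|_{P_i}\le2$. This condition is determined before $z_i^\pm$ are drawn.

Let $a=B_i^{-1}v_i$ and $a'=B_i^{-1}v_i'$, both of norm at most $2$. A retained term has the form $\eta(Y_i\psi-\mathbb E_i[\Delta_i\psi])$, where

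$$\psi=\langle z_i,a\rangle\qquad\text{or}\qquad\psi=\lambda\big(\langle z_i,a\rangle\langle z_i,a'\rangle-\langle a,a'\rangle\big).$$

In both cases $\mathbb E_i\psi^2\le36$ and $\mathbb E_i[N_i\psi]=0$. By Lemma 2 and Cauchy–Schwarz, the conditional means of the terms have absolute values summing to at most $12\eta\sqrt{kn}\le c$.

Since $|Y_i|\le\sqrt\Lambda$, each centered term has conditional subexponential norm $O(\eta\sqrt\Lambda)$. Apply the martingale Bernstein inequality and use $k\Lambda\le n$. With probability at least $1-2e^{-k\Lambda}$, the centered sum is at most

$$C_0\eta\sqrt\Lambda\big(\sqrt{nk\Lambda}+k\Lambda\big)\le2C_0c$$

in absolute value, where $C_0$ is universal. There are at most $2n^2(27n^2)^{2d+2}$ such sums. Since

$$\ln\big(12n^2(27n^2)^{2d+2}/\gamma\big)\le10d\ln(11T)+\ln(1/\gamma)\le k\Lambda,$$

all these bounds hold together with probability at least $1-\gamma/3$.

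Now consider arbitrary $\mathbf v,\mathbf v'$. By homogeneity, assume $\nu_m(\mathbf v),\nu_m(\mathbf v')\le1$. An epoch starts with $y_1=0$ and $P_1=I$, so both vectors lie in the unit ball.

In a regular block, the linear map $\mathbf v\mapsto B_i^{-1}v_i$ has norm at most $\sqrt2\,n\sqrt{37}\le9n$. Rounding to the net therefore moves each $v_i$ and $v_i'$ by at most $1/n$ in the $P_i$-norm. Thus all $m$ terms are retained for the rounded vectors. By (7), rounding changes either sum by at most $6c$. It suffices to choose $c\le\varepsilon/(2C_0+7)$. ∎

For the rest of Appendix C, we work on the event of Lemma 6.

#### C.3 Every Block Is Regular

Within an epoch, define

$$\bar P_{m+1}=I+\sum_{i\le m}H_i,\qquad \omega_m(x)=\Big(\|x\|^2+\sum_{i\le m}\|x-y_i\|_{H_i}^2\Big)^{1/2}.$$

The number $\omega_m(x)$ is the norm of the vector $(x,H_1^{1/2}(x-y_1),\dots,H_m^{1/2}(x-y_m))$. It is nondecreasing in $m$, and the triangle inequality gives

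$$|\omega_m(x)-\omega_m(x')|\le\|x-x'\|_{\bar P_{m+1}}\le\omega_m(x)+\omega_m(x').\tag{8}$$

We prove by induction that each block $i$ of the epoch satisfies

$$\tfrac12\bar P_i\preceq P_i\preceq2\bar P_i,\qquad \omega_{i-1}(y_i)\le6.\tag{9}$$

This holds for $i=1$. Suppose it holds for all $i\le m$.

By (6), $\|H_i\|\le\eta\lambda\|P_i\|^{1/2}\le\|\bar P_i\|^{1/2}$. Hence $\|\bar P_i\|\le i^2$ for $i\le m+1$. Together with (9), this shows that blocks $1,\dots,m$ are regular, so Lemma 6 applies.

For every $v$, we have $\nu_m(v,0)^2\le2\|v\|_{\bar P_{m+1}}^2$. Lemma 6 gives

$$|v^\top(P_{m+1}-\bar P_{m+1})v|\le2\varepsilon\|v\|_{\bar P_{m+1}}^2.$$

Thus the first part of (9) holds at $m+1$, whether or not the epoch ends.

Next, (8) and (9) give $\|x-y_i\|_{P_i}\le\sqrt2(\omega_m(x)+6)$ for all $x$ and $i\le m$. Therefore

$$\nu_m(x,1)\le2(\omega_m(x)+6).\tag{10}$$

Applying Lemma 6 with $\mathbf v=\mathbf v'=(x,1)$, we obtain

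$$\omega_m(x)\le9\quad\Longrightarrow\quad\nu_m(x,1)\le30\ \text{ and }\ |\widehat W_m(x)-\omega_m(x)^2|\le1.\tag{11}$$

Since $P_{i+1}\succeq P_i/2$, the bounds (7) also give

$$\|y_{i+1}-y_i\|_{P_{i+1}}^2=\|\widehat g_i\|_{P_{i+1}^{-1}}^2\le2c^2/n.\tag{12}$$

Because $\omega_m(y_m)=\omega_{m-1}(y_m)\le6$, (8) and (12) imply $\omega_m(y_{m+1})\le7$. So (11) applies at $y_{m+1}$, and there are two cases:

- If the epoch continues, then $\omega_m(y_{m+1})^2\le36$. This completes the induction.
- If the algorithm restarts, then $\omega_m(y_{m+1})^2\ge34$.

#### C.4 The Regret of an Epoch

Let the epoch have $m$ blocks. Write $y=y_{m+1}$, $P=P_{m+1}$, $\omega=\omega_m$ and $\widehat W=\widehat W_m$. Given $u\in\mathcal B$, set

$$D=\|u-y\|_P,\qquad x=y+\frac{u-y}{\max\{1,D\}}.$$

By (8) and $\bar P_{m+1}\preceq2P$,

$$|\omega(x)-\omega(y)|\le\sqrt2,\qquad \omega(u)\le7+\sqrt2D.$$

Hence $\omega(x)\le9$. By (10) and (11), $\nu_m(x,1)\le30$ and $\nu_m(u,1)\le26+3D$.

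Lemma 5 thus applies with this $x$ in every block of the epoch. By Lemma 6, replacing $g_i,H_i$ by their estimates costs at most $31\varepsilon(26+3D)\le1+D$. Since $7\eta ne^{-\Lambda/2}\le1/4$, we get

$$\eta\sum_{i\le m}\rho_i(u)\le A+\frac54+D+\Gamma,\tag{13}$$

where

$$A=\sum_{i\le m}\langle\widehat g_i+\widehat H_i(x-y_i),\,y_i-u\rangle,\qquad \Gamma=2\eta\delta\sum_{i\le m}\operatorname{tr}S_i.$$

**Bounding $A$.** The update (3) satisfies

$$\|u-y_{i+1}\|_{P_{i+1}}^2=\|u-y_i\|_{P_i}^2+(u-y_i)^\top\widehat H_i(u-y_i)+2\langle\widehat g_i,u-y_i\rangle+\|\widehat g_i\|_{P_{i+1}^{-1}}^2.$$

Summing over $i$ and using (12) gives

$$2\sum_{i\le m}\langle\widehat g_i,y_i-u\rangle\le\widehat W(u)-D^2+2c^2.$$

Polarization, which does not require $\widehat H_i\succeq0$, gives

$$2\sum_{i\le m}(x-y_i)^\top\widehat H_i(u-y_i)=\widehat W(x)+\widehat W(u)-\|x-u\|_P^2-2\langle x,u\rangle.$$

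Subtracting the second relation from the first yields

$$2A\le2c^2+\|x-u\|_P^2-D^2-\widehat W(x)+2\langle x,u\rangle.$$

We have $\|x-u\|_P=\max\{D-1,0\}$, so $\|x-u\|_P^2-D^2\le1-2D$. Moreover, $\widehat W(x)\ge\omega(x)^2-1$ by (11), and $\langle x,u\rangle\le\|x\|\le\omega(x)$. Therefore

$$A\le\frac74-D-\frac12(\omega(x)-1)^2.$$

Substituting in (13), the terms in $D$ cancel:

$$\eta\sum_{i\le m}\rho_i(u)\le3-\frac12(\omega(x)-1)^2+\Gamma.\tag{14}$$

If the epoch ends in a restart, then $\omega(x)\ge\sqrt{34}-\sqrt2>4$, and (14) is at most $\Gamma-1$. For an unfinished last epoch, it is at most $\Gamma+3$.

**Bounding $\Gamma$.** By (7) and (9), $0\preceq H_i\preceq\bar P_i$. Since $a\le2\ln(1+a)$ on $[0,1]$,

$$\eta\lambda\operatorname{tr}S_i=\operatorname{tr}(P_i^{-1}H_i)\le2\operatorname{tr}(\bar P_i^{-1}H_i)\le4\ln\frac{\det\bar P_{i+1}}{\det\bar P_i}.$$

Summing and using $\|\bar P_{m+1}\|\le(n+1)^2$ gives

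$$\Gamma\le\frac{16\delta d\ln(n+1)}\lambda\le\frac{\delta d\Lambda}{8\lambda}=\sqrt{b_*/b}.$$

If $b\ge b_*$, then $\Gamma\le1$. Each epoch ending in a restart contributes at most $0$ to $\eta\sum_i\rho_i(u)$, and an unfinished epoch contributes at most $4$.

If $b<b_*$, we use $\operatorname{tr}S_i\le\sqrt{2d}$ instead. The values of $\Gamma$ over all epochs then sum to at most $3\eta n\delta\sqrt d$. In both cases Lemma 3 follows. ∎

### D Proof of Theorem 1

Feasibility and cost were established in Sections 3.1 and 3.2. If $n<k\Lambda$, then $T\le2bk\Lambda$, and the bound follows from $\mathrm{Regret}(T)\le2MT$. So assume $n\ge k\Lambda$.

Let $u$ minimize $\sum_tf_t$ over $\mathcal K$, and define

$$Z_i=\frac1b\sum_{t\in\text{block }i}\big(f_t(x_t)-f_t(u)\big)\in[-2M,2M].$$

Let $J_i$ be the indicator that $\|y_i\|\le11$ and $\widehat\pi(y_i)>\pi(y_i)+\xi$. We claim that every regular block satisfies

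$$\mathbb E_iZ_i\le L\rho_i(u)+L\xi+2M/T+2MJ_i.\tag{15}$$

Suppose $\theta_i=1$. On the event $\mathcal A$ of Appendix B, Lemma 1 gives $\bar f_i(w_i^\pm/p_i^\pm)\le LF_i(w_i^\pm)+L\xi$. Outside $\mathcal A$, the left side is at most $M\le LF_i(w_i^\pm)+2M$. The two points $w_i^\pm$ have the same conditional law, and $LF_i(u)=\bar f_i(u)$. Thus (15) follows from (4).

Suppose $\theta_i=0$. Then $LF_i=(M+G)(\pi-1)$, so $\rho_i(u)\ge0$, and (15) holds when $J_i=1$. When $J_i=0$, we have $\pi(y_i)\ge4-\xi\ge3$. Jensen's inequality then gives $L\rho_i(u)\ge2M$, which again proves (15).

By Azuma's inequality, with probability at least $1-\gamma/3$,

$$\sum_i(Z_i-\mathbb E_iZ_i)\le4M\sqrt{2n\ln(3/\gamma)}.$$

Definition 2 gives $\mathbb E\exp(\sum_iJ_i)\le(1+2e^{-\Lambda})^n\le e$. So, with probability at least $1-\gamma/3$,

$$\sum_iJ_i\le1+\ln(3/\gamma)\le3k.$$

Combine these two events with Lemma 3, and charge $2Mb$ for the leftover rounds. With probability at least $1-\gamma$,

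$$\begin{aligned}
\mathrm{Regret}(T)\le{}&\frac{4Lb}\eta+60MT\sqrt{d/b}\;\mathbf 1\{b<b_*\}+L\xi T\\
&+4Mb\sqrt{2n\ln(3/\gamma)}+6Mbk+2Mb+2M.
\end{aligned}$$

The first term is at most $(4/c)L\Lambda\sqrt{kbT}$. Since $L\xi T=M\sqrt{kT}$ and $kb\le T$, all terms after the second are $O(M\sqrt{kbT})$. ∎

### E Proof of Lemma 4

We use two published results.

- **Lee, Sidford and Wong [15].** Given a separation oracle for a convex set in a box of radius $\kappa$, one can either find a point of the set or certify that it contains no ball of radius $\epsilon$. The expected cost is $O(d\log(d\kappa/\epsilon))$ oracle calls and $O(d^3\log^{O(1)}(d\kappa/\epsilon))$ other operations.
- **Garber and Hazan [9, Theorem 2].** Over an $\alpha_K$-strongly convex set in $\mathcal B$, $j$ Frank-Wolfe steps with line search minimize $v\mapsto\|v-q\|^2$ to error $O((1+\alpha_K^{-2})/j^2)$. Each step uses one LO and $O(d)$ operations.

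If $\|x\|>11$, return $1+\kappa\|x\|$. Otherwise $\pi(x)\in[1,11\kappa]$. It suffices to have a test that, for $\tau\in[1,11\kappa]$, certifies one of

$$\pi(x)\ge\tau,\qquad \pi(x)\le\tau+\xi/2.$$

Indeed, bisection then finds $l\le h$ with $l\le\pi(x)\le h+\xi/2$ and $h-l\le\xi/2$ after $O(\log(\kappa/\xi))$ tests. We return $h+\xi/2$.

**General sets.** The polar set satisfies $\mathcal B\subseteq\mathcal K^\circ\subseteq\kappa\mathcal B$, and

$$\pi(x)=\max\Big\{1,\ \max_{a\in\mathcal K^\circ}\langle a,x\rangle\Big\}.$$

One LO over $\mathcal K$ gives a separation oracle for $U=\{a\in\mathcal K^\circ:\langle a,x\rangle\ge\tau\}$. Run the method of [15] on $U$ with $\epsilon=\xi/(44\kappa)$.

A point of $U$ certifies $\pi(x)\ge\tau$. Conversely, suppose $\pi(x)>\tau+\xi/2$, and let $a^*\in\mathcal K^\circ$ attain this value. The ball $(1-\epsilon)a^*+\epsilon\mathcal B$ lies in $\mathcal K^\circ$. Each of its points $a$ has $\langle a,x\rangle\ge\pi(x)-22\kappa\epsilon>\tau$, so the ball lies in $U$. The other outcome of the method therefore certifies $\pi(x)\le\tau+\xi/2$.

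To obtain a worst-case cost, abort the bisection if either its calls or its operations exceed four times their expected bound. An attempt succeeds with probability at least $1/2$. Make up to $\lceil2\Lambda\rceil$ independent attempts, and return $1+\kappa\|x\|$ if all fail. This satisfies Definition 2.

**Strongly convex sets.** Let $q=x/\tau$ and $\epsilon=\xi/(22\kappa^2)$. By [9], $O((1+\alpha_K^{-1})/\epsilon)$ steps produce $v\in\mathcal K$ such that $\|v-q\|\le\epsilon$ whenever $q\in\mathcal K$.

If $\|v-q\|>\epsilon$, then $q\notin\mathcal K$, so $\pi(x)\ge\tau$. Otherwise $q\in(1+\kappa\epsilon)\mathcal K$, so $\pi(x)\le\tau(1+\kappa\epsilon)\le\tau+\xi/2$. ∎

### F Proof of Theorem 2

If $T<2dk$, playing the origin satisfies both bounds. So assume $T\ge2dk$.

Let $Q$ and $W$ bound the numbers of LO calls and other operations needed to update after one block and prepare the next. This work consists of $O(d^2)$ operations and three gauge calls. Its cost does not depend on $b$, because $\xi$ does not. It can be cut into at most $Q+\lceil W/d\rceil$ consecutive pieces, each containing at most one LO and $d$ operations. We require

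$$b\ge\max\{4d\Lambda,\ Q+\lceil W/d\rceil\}.\tag{16}$$

We schedule the work by the alternation device of [22]. Run two independent copies of Algorithm 1, each configured for horizon $T$ and failure probability $\gamma/2$. Play the origin in the first block while the first copy prepares. After that, the copies play alternate blocks, and the idle copy executes one piece of its work per round. Play the origin in any final incomplete block. Every round then uses at most one LO and $O(d)$ operations.

Each copy faces a fixed subsequence of the losses. Padding that subsequence with zero functions to length $T$ does not change its regret, so Theorem 1 applies. The total regret is at most the sum of the two copies' regrets plus $4M\min\{b,T\}$. Hence, with probability at least $1-\gamma$,

$$\mathrm{Regret}(T)=O\Big(L\Lambda\sqrt{kbT}+MT\sqrt{d/b}\;\mathbf 1\{b<b_*\}\Big).\tag{17}$$

**Part (i).** The first routine of Lemma 4 gives $Q=\widetilde O(d)$ and $W=\widetilde O(d^3)$. We can therefore choose $b=\widetilde O(d^2)$ satisfying (16) and $b\ge\max\{b_*,dQ\}$. Then (17) is $\widetilde O(Ld\sqrt{kT})$, and the total number of calls is at most $QT/b\le T/d$.

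**Part (ii).** The second routine gives $Q=\widetilde O(\sqrt{T/k})$ and $W=O(d^2+dQ)$. Since $T\ge dk$, we have $\sqrt{dT/k}\ge d$. So we can satisfy (16) with

$$\sqrt{dT/k}\le b=\widetilde O\big(\sqrt{dT/k}\big).$$

Both terms of (17) are then $\widetilde O((dk)^{1/4}T^{3/4})$. Use this choice when $T\le d^3k$, and the choice from part (i) otherwise. ∎
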